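# On critical values and the number of multipliers for robust multiobjective convex optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a continuous function $g(x,v)$ which is quasiconvex in a decision $x$ from a convex set, where the scenario $v$ ranges over a compact set. No concavity in $v$ is assumed. We prove that if $g(x,\cdot)$ has at most $k$ homological critical values for a dense set of decisions, then $k$ fixed scenarios already give the robust value $\inf_x\max_v g(x,v)$. This bound is best possible and is independent of the dimensions of $x$ and $v$. It follows from a stronger theorem: if $k$ scenarios leave a gap, then any $k$ levels in the gap can be approximated by critical values of a single function $g(x,\cdot)$. For robust multiobjective convex problems which satisfy a local form of the bound on critical values, we deduce sequential optimality conditions for (weakly, properly) robust efficient solutions. They need no constraint qualification, and a constraint with at most $k$ critical values carries $k$ multipliers.

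2020 *Mathematics Subject Classification.* 90C17, 90C25, 90C29, 90C46, 49J35, 52A35.

*Key words and phrases.* Robust optimization, sequential optimality conditions, number of multipliers, minimax theorem, homological critical value, Carathéodory number.

## 1. Introduction and preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathbb R^n$, and $\operatorname{co}A$ for the convex hull of $A$. We put $\Delta_k:=\{\theta\in\mathbb R^k_+\mid\sum_s\theta_s=1\}$. A function on a convex set is quasiconvex if its sublevel sets are convex. For a convex function $h:\mathbb R^n\to\mathbb R$ and $\epsilon\ge0$, let
$$\partial_\epsilon h(x):=\{\xi\mid h(y)\ge h(x)+\langle\xi,y-x\rangle-\epsilon\ \text{ for all }y\},\qquad \partial h:=\partial_0h .$$
The epigraph of the conjugate of $h$ is denoted by $\operatorname{epi}h^*$; see [21]. Every uncertainty set $\mathcal V$ below is a nonempty compact Hausdorff space, and its points are called scenarios. The space $C(\mathcal V)$ of continuous real functions carries the uniform norm.

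Fix any field. For a locally compact Hausdorff space $Z$, let $H_c^*(Z)$ be its sheaf cohomology with compact supports and coefficients in this field. For compact $Z$ it is the Čech cohomology $H^*(Z)$. We call $Z$ *null* if $H^*_c(Z)=0$. Thus $\emptyset$ and $[0,1)$ are null, while a nonempty compact space is not. We use the following standard facts.

**Proposition 1.1** (cf. [6, Chapters II and IV]). *Let all spaces be locally compact and Hausdorff.*

(a) *If $U$ is open in $Z$, there is an exact sequence*
$$\cdots\to H^p_c(U)\to H^p_c(Z)\to H^p_c(Z\setminus U)\to H^{p+1}_c(U)\to\cdots.$$
*So if two of $U$, $Z$, $Z\setminus U$ are null, then the third is null.*

(b) $H_c^*(Z\times Z')\cong H_c^*(Z)\otimes H_c^*(Z')$.

(c) *If all fibres of a continuous map $Z\to Z'$ are null, then $Z$ is null.*

(d) *$\mathbb R^d$ is not null. If $Y''\subset Y'$ are nonempty open convex subsets of $\mathbb R^d$, then $Y'\setminus Y''$ is null.*

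(e) *If $K_1\supset K_2\supset\cdots$ are compact, then $H^*(\bigcap_rK_r)=\varinjlim H^*(K_r)$.*

The next notion comes from Morse theory and persistent homology; see [7, 8].

**Definition 1.1.** Let $\varphi\in C(\mathcal V)$. A real number is a *regular value* of $\varphi$ if it lies in an open interval $J$ such that the band $\{a\le\varphi<b\}$ is null for all $a<b$ in $J$. Otherwise it is a (homological) *critical value* of $\varphi$.

By Proposition 1.1(a), the band is null exactly when the restriction $H^*(\{\varphi\ge a\})\to H^*(\{\varphi\ge b\})$ is an isomorphism. So the critical values are the levels at which the cohomology of the superlevel sets changes. The following two lemmas are versions of known facts, and we prove them in the form needed here.

**Lemma 1.1** (cf. [7, 8]). *Let $\varphi\in C(\mathcal V)$.*

(i) *$\max\varphi$ is a critical value of $\varphi$.*

(ii) *If $[a,b]$ contains no critical value of $\varphi$, then $\{a\le\varphi<b\}$ is null.*

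(iii) *For each open interval $J$, the functions having a critical value in $J$ form an open subset of $C(\mathcal V)$.*

*Proof.* (i) If $a<\max\varphi<b$, the band is compact and nonempty.

(ii) Divide $[a,b]$ into finitely many closed intervals, each contained in an interval as in Definition 1.1. Then apply Proposition 1.1(a) repeatedly.

(iii) Let $\|\varphi_r-\varphi\|\le3^{-r}$, where no $\varphi_r$ has a critical value in $J$. Put $K_r(t):=\{\varphi_r\ge t-2\cdot3^{-r}\}$. Then
$$\{\varphi\ge t-3^{-r}\}\subset K_r(t)\subset\{\varphi\ge t-3^{1-r}\},$$
so the sets $K_r(t)$ decrease to $\{\varphi\ge t\}$. Let $a<b$ lie in $J$. By (ii), $H^*(K_r(a))\to H^*(K_r(b))$ is an isomorphism for large $r$. By Proposition 1.1(e), so is $H^*(\{\varphi\ge a\})\to H^*(\{\varphi\ge b\})$. Hence $\varphi$ has no critical value in $J$. □

**Lemma 1.2.** (i) *Suppose that the nonempty superlevel sets of $\varphi\in C(\mathcal V)$ are contractible, as they are when $\mathcal V$ is convex and $\varphi$ is quasiconcave. Then $\max\varphi$ is the only critical value of $\varphi$.*

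(ii) *Let $\varphi,h_1,\dots,h_p$ be $C^1$ functions on a smooth manifold without boundary, and let $\mathcal V=\{h_1\le0,\dots,h_p\le0\}$ be compact. Then every critical value of $\varphi|_{\mathcal V}$ is its value at a Fritz John point, that is, at a point $v\in\mathcal V$ where*
$$\alpha_0\,d\varphi(v)=\sum_{j=1}^p\alpha_j\,dh_j(v),\qquad\alpha_jh_j(v)=0,\ j=1,\dots,p,$$
*for some $\alpha\in\Delta_{p+1}$. For $p=0$ these are the usual critical points.*

*Proof.* Assertion (i) is immediate. In (ii), the Fritz John points form a compact set. So it is enough to show that $\{v\in\mathcal V\mid a\le\varphi(v)<b\}$ is null when $B:=\{v\in\mathcal V\mid a\le\varphi(v)\le b\}$ contains no such point.

By Gordan's theorem, at each point of $B$ there is a tangent vector $w$ with $d\varphi(w)>0$ and $dh_j(w)<0$ for all active $j$. A partition of unity gives a compactly supported smooth vector field with these properties on $B$. A trajectory starting in $B$ stays in $\mathcal V$ until it reaches the level $b$. It reaches this level in a finite time which depends continuously on the starting point. Thus $\mathcal V\cap\{\varphi\ge b\}$ is a deformation retract of $\mathcal V\cap\{\varphi\ge a\}$. □

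Consider the uncertain multiobjective problem
$$\text{(UMP)}\qquad\min\ (f_1(x,u_1),\dots,f_l(x,u_l))\quad\text{s.t.}\quad g_j(x,v_j)\le0,\ j=1,\dots,m,$$
where $f_i:\mathbb R^n\times\mathcal U_i\to\mathbb R$ and $g_j:\mathbb R^n\times\mathcal V_j\to\mathbb R$ are continuous, and convex in $x$. Put $\hat f_i(x):=\max_{u\in\mathcal U_i}f_i(x,u)$ and $\hat g_j(x):=\max_{v\in\mathcal V_j}g_j(x,v)$. The robust counterpart is
$$\text{(RUMP)}\qquad\min\ (\hat f_1(x),\dots,\hat f_l(x))\quad\text{s.t.}\quad x\in F:=\{x\mid\hat g_j(x)\le0,\ j=1,\dots,m\}.$$

A point $\bar x\in F$ is *robust efficient* if no $x\in F$ satisfies $\hat f_i(x)\le\hat f_i(\bar x)$ for all $i$ with at least one strict inequality. It is *weakly robust efficient* if no $x\in F$ satisfies all these inequalities strictly. It is *properly robust efficient* if there is $M>0$ such that, whenever $x\in F$ and $\hat f_i(x)<\hat f_i(\bar x)$, some index $i'$ satisfies
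$$\hat f_i(\bar x)-\hat f_i(x)\le M\big(\hat f_{i'}(x)-\hat f_{i'}(\bar x)\big).$$

**Proposition 1.2** (cf. [11, 20]). *A point $\bar x\in F$ is robust efficient if and only if it minimizes $\sum_i\hat f_i$ over*
$$\tilde F:=\{x\in F\mid\hat f_i(x)\le\hat f_i(\bar x),\ i=1,\dots,l\}.$$
*It is weakly (resp. properly) robust efficient if and only if it minimizes $\sum_i\mu_i\hat f_i$ over $F$ for some $\mu_i\ge0$, not all zero (resp. for some $\mu_i>0$).*

Duality for robust convex programs was developed in [3, 17], and sequential multiplier rules without constraint qualification in [16, 23]. Lee and Lee [20] obtained such rules for (RUMP) when the data are concave in the uncertain parameters. Their rules use one scenario and one multiplier for each constraint. They observed that the semi-infinite approach does not fix the number of multipliers in this way [20, Remark 2.1]. This raises the question of which property of the uncertainty controls that number.

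The answers known to us without concavity are of three kinds. First, Helly's theorem bounds the number of scenarios by $n+1$ [4, 5]. The refinements in [2, 14] and the homological Helly theorem of [12] also give bounds which depend on the dimension. Second, minimax theorems give a single scenario under quasiconcavity [22], contractibility [9] or connectedness assumptions [13]. Third, one can count the worst-case scenarios at the solution, as in the local reduction method [15] and the theory of Chebyshev systems [18]. This count gives no bound when the worst cases form a continuum, as they do at a multiple largest eigenvalue.

In this paper, we show that the number of scenarios needed is at most the number of critical values. The main result is Theorem 2.1, which assumes only compactness of the uncertainty set, joint continuity, and quasiconvexity in $x$. It yields a sharp minimax theorem with $k$ scenarios (Theorem 2.2), whose case $k=1$ contains Sion's theorem for jointly continuous functions. Critical values need to be counted only for a dense set of decisions, and no nondegeneracy is required at the solution. In Sections 3 and 4, under a local bound on the number of critical values, we derive optimality conditions for (RUMP) with the corresponding number of multipliers. Examples show that this number cannot be lowered in general.

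## 2. Robust theorem of the alternative

Let $X$ be a nonempty convex subset of a real Hausdorff topological vector space. Let $g:X\times\mathcal V\to\mathbb R$ be continuous, and quasiconvex in $x$. For $k\ge1$ put
$$\omega:=\inf_{x\in X}\max_{v\in\mathcal V}g(x,v),\qquad\omega_k:=\max_{(v_1,\dots,v_k)\in\mathcal V^k}\ \inf_{x\in X}\ \max_{1\le i\le k}g(x,v_i).$$
The outer maximum is attained because an infimum of continuous functions is upper semicontinuous. Clearly $-\infty\le\omega_k\le\omega<\infty$.

The following lemma produces several critical values for one decision. When $\mathcal V$ is a point, it is a statement about minimal nonintersecting families of convex sets, of the kind studied by Klee [19].

**Lemma 2.1.** *Let $Y$ be a nonempty finite-dimensional convex set and let $\delta>0$. Let $h_1,\dots,h_k:Y\times\mathcal V\to\mathbb R$ be continuous, and quasiconvex in the first variable. Suppose that:*

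(a) *for every $v\in\mathcal V^k$ and every $i$, some $x\in Y$ satisfies $h_i(x,v_i)<\delta$ and $h_j(x,v_j)<0$ for all $j\ne i$;*

(b) *for some $v\in\mathcal V^k$, no $x\in Y$ satisfies $h_j(x,v_j)<0$ for all $j$.*

*Then there is $x\in Y$ such that none of the $k$ bands $\{w\in\mathcal V\mid0\le h_i(x,w)<\delta\}$ is null.*

*Proof.* Both assumptions remain true for the relative interior of $Y$. So we may assume that $Y$ is open in some $\mathbb R^d$.

For $0\le r\le k$ and $I\subset\{r+1,\dots,k\}$, let $Z(r,I)$ be the set of $(x,v)\in Y\times\mathcal V^k$ such that
$$h_i(x,v_i)<\delta\ \text{ for all }i,\qquad h_i(x,v_i)\ge0\ \text{ for }i\le r,\qquad h_i(x,v_i)<0\ \text{ for }i\in I .$$
These sets are locally closed, and hence locally compact. For $r<k$ and $I\subset\{r+2,\dots,k\}$, the set $Z(r,I\cup\{r+1\})$ is open in $Z(r,I)$, and
$$Z(r+1,I)=Z(r,I)\setminus Z(r,I\cup\{r+1\}).\tag{2.1}$$
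The sets $Z(0,I)$ are open and have convex fibres over $\mathcal V^k$. By (a), all these fibres are nonempty if $I\ne\{1,\dots,k\}$.

We claim that, for $1\le r\le k$,
$$Z(r,I)\text{ is null}\iff I\ne\{r+1,\dots,k\}.\tag{2.2}$$

Let $r=1$. If $I\ne\{2,\dots,k\}$, then by (2.1) each fibre of $Z(1,I)$ over $\mathcal V^k$ is the difference of two nested nonempty open convex sets. So $Z(1,I)$ is null by Proposition 1.1(c), (d).

Now let $I=\{2,\dots,k\}$. Let $D$ be the set of all $v\in\mathcal V^k$ with the property in (b). It is nonempty. It is also compact, because its complement is the projection of the open set $Z(0,\{1,\dots,k\})$. By the preceding argument, the open part of $Z(1,I)$ lying over $\mathcal V^k\setminus D$ is null. By the definition of $D$, the remaining part is
$$O:=Z(0,I)\cap(\mathbb R^d\times D).$$
This is an open subset of $\mathbb R^d\times D$ with nonempty convex fibres over $D$. Hence $(\mathbb R^d\times D)\setminus O$ is null by Proposition 1.1(c), (d). But $\mathbb R^d\times D$ is not null, by Proposition 1.1(b), (d). Two applications of Proposition 1.1(a) show that $O$ is not null and that $Z(1,I)$ is not null. This proves (2.2) for $r=1$.

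Suppose that (2.2) holds for some $r<k$, and let $I\subset\{r+2,\dots,k\}$. Then $Z(r,I)$ is null, since $r+1\notin I$. By (2.1) and Proposition 1.1(a), $Z(r+1,I)$ is null if and only if $Z(r,I\cup\{r+1\})$ is null. This gives (2.2) for $r+1$.

In particular, $Z(k,\emptyset)$ is not null. We now project this set to $Y$. By Proposition 1.1(c), its fibre over some $x\in Y$ is not null. That fibre is the product of the $k$ bands, so none of them is null by Proposition 1.1(b). □

**Theorem 2.1** (Prescribed critical values). *Suppose that $\omega_k<\omega$. Let $J_1,\dots,J_k$ be any nonempty open intervals contained in $(\omega_k,\omega)$. Then the set of $x\in X$ for which $g(x,\cdot)$ has a critical value in each of $J_1,\dots,J_k$ is nonempty and open in $X$.*

*Proof.* The map $x\mapsto g(x,\cdot)$ is continuous from $X$ to $C(\mathcal V)$, so the set is open by Lemma 1.1(iii). To show that it is nonempty, choose $t_i$ and $\delta>0$ with $[t_i,t_i+\delta]\subset J_i$. For $v\in\mathcal V^k$ consider the system
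$$S(v):\qquad g(x,v_i)<t_i,\quad i=1,\dots,k.$$
Call a subset of $X$ *sufficient* if it contains a solution of $S(v)$ for every $v\in\mathcal V^k$. Since $\min_it_i>\omega_k$, the set $X$ is sufficient. A fixed $x$ solves $S(v)$ for an open set of $v$. So by compactness, every sufficient set has a finite sufficient subset.

*Step 1: reduction to finite dimension.* Let $X_0$ be the relative interior of the convex hull of a finite sufficient set. By continuity, $X_0$ is sufficient. We regard it as an open convex subset of some $\mathbb R^d$. It contains a sufficient polytope $P_0$.

*Step 2: an insufficient set in which all proper subsystems are solvable.* Put $t:=\max_it_i<\omega$. The compact sets $\{x\in P_0\mid g(x,w)\le t\}$, $w\in\mathcal V$, have empty intersection. So there are $w_1,\dots,w_N\in\mathcal V$ such that the compact convex sets
$$P_s:=\{x\in P_{s-1}\mid g(x,w_s)\le t\},\quad s=1,\dots,N,$$
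end with $P_N=\emptyset$. Let $B:=P_s$ be the first of them which is not sufficient, and let $A:=P_{s-1}$.

Given $v$ and $i$, replace $v_i$ by $w_s$ and solve the resulting system in $A$. The solution lies in $B$, because $t_i\le t$. Hence
$$\text{every system }S(v)\text{ with one inequality deleted has a solution in }B.\tag{2.3}$$
In particular, $B\ne\emptyset$.

*Step 3: the last insufficient set.* For $\tau\in[0,1]$ put $Y_\tau:=(1-\tau)B+\tau A$. This set is compact and convex, and $B\subset Y_\tau\subset A$.

The set of $\tau$ for which $Y_\tau$ is sufficient is open in $[0,1]$. Indeed, finitely many points $(1-\tau)b_q+\tau a_q$, with $b_q\in B$ and $a_q\in A$, form a sufficient set exactly when
$$\max_{v\in\mathcal V^k}\ \min_q\ \max_i\ \big[g((1-\tau)b_q+\tau a_q,v_i)-t_i\big]<0,$$
and the left side is continuous in $\tau$. Since $Y_0=B$ and $Y_1=A$, there is a largest $\tau_0$ such that $Y:=Y_{\tau_0}$ is not sufficient, and $\tau_0<1$.

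*Step 4: application of Lemma 2.1.* Take this $Y$ and $h_i:=g-t_i$. Assumption (b) holds because $Y$ is not sufficient. To check (a), fix $v$ and $i$, and let
$$C_j:=\{x\in X_0\mid g(x,v_j)<t_j\},\quad j=1,\dots,k.$$
These sets are open and convex in $\mathbb R^d$. For each $\tau>\tau_0$, the set $Y_\tau$ meets $\bigcap_jC_j$. Letting $\tau\downarrow\tau_0$ and using the compactness of $A$ and $B$, we find $x''\in Y$ in the closure of every $C_j$. In particular, $g(x'',v_i)\le t_i$.

By (2.3), there is $x'\in B\subset Y$ which lies in $C_j$ for all $j\ne i$. For $0<\sigma\le1$, the point $(1-\sigma)x''+\sigma x'$ lies in $Y$ and in all these $C_j$ [21, Theorem 6.1]. For small $\sigma$ it also satisfies $g(\cdot,v_i)<t_i+\delta$. So (a) holds.

Lemma 2.1 gives $x\in Y$ such that no band $\{t_i\le g(x,\cdot)<t_i+\delta\}$ is null. By Lemma 1.1(ii), $g(x,\cdot)$ has a critical value in $[t_i,t_i+\delta]\subset J_i$ for every $i$. □

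Theorem 2.1 gives the following minimax theorem. It also covers critical values which are only concentrated in $k$ clusters.

**Theorem 2.2** (Minimax theorem with $k$ scenarios). *Let $\omega$ be finite, let $\epsilon\ge0$, and let $c<\omega-k\epsilon$. Suppose that, for every $x$ in a dense subset of $X$, the critical values of $g(x,\cdot)$ greater than $c$ can be covered by $k$ closed intervals of length $\epsilon$. Then*
$$\omega-\omega_k\le k\epsilon .$$
*In particular, if $c<\omega$ and $g(x,\cdot)$ has at most $k$ critical values greater than $c$ for a dense set of $x$, then there exist $v_1,\dots,v_k\in\mathcal V$ such that*
$$\inf_{x\in X}\max_{v\in\mathcal V}g(x,v)=\inf_{x\in X}\max_{1\le i\le k}g(x,v_i).\tag{2.4}$$

*Proof.* Suppose that $\omega_k<\omega-k\epsilon$. Then the interval $(\max\{c,\omega_k\},\omega)$ has length greater than $k\epsilon$. So it contains nonempty open intervals $J_1,\dots,J_k$ whose distances from one another and from $\omega$ exceed $\epsilon$.

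By Theorem 2.1, there is $x$ in the given dense subset such that $g(x,\cdot)$ has a critical value in each $J_i$. By Lemma 1.1(i), it also has the critical value $\max_vg(x,v)\ge\omega$. These $k+1$ numbers exceed $c$ and are pairwise more than $\epsilon$ apart, which is a contradiction. The last assertion is the case $\epsilon=0$. □

If $\omega=-\infty$, then (2.4) holds trivially. The next example shows that both constants in Theorem 2.2 are best possible.

**Example 2.1.** (a) Let $k\ge2$. Let $X$ be the space of symmetric $k\times k$ matrices of trace zero, let $\mathcal V$ be the unit sphere of $\mathbb R^k$, and let $g(x,v)=v^Txv$. By Lemma 1.2(ii), every critical value is an eigenvalue of $x$, so there are at most $k$. Here $\omega=0$.

Given $k-1$ scenarios, choose a unit vector $w$ orthogonal to them. For $x=\tau(kww^T-I)$, the function $g(x,\cdot)$ equals $-\tau$ at each of these scenarios. Thus $\omega_{k-1}=-\infty$, and $k$ scenarios are necessary.

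(b) Let $X=\Delta_{k+1}$, $\mathcal V=\{1,\dots,k+1\}$ and $g(x,i)=k\epsilon\min\{1,(k+1)x_i\}$. The $k+1$ values of $g(x,\cdot)$ lie in $[0,k\epsilon]$, so two of them differ by at most $\epsilon$. Hence they can be covered by $k$ intervals of length $\epsilon$. Here $\omega=k\epsilon$ and $\omega_k=0$.

**Remark 2.1.** The bound need not be attained by a given family. A trigonometric polynomial of degree $d$ can have $2d$ critical values, whereas $d+1$ points suffice in the trigonometric moment problem of degree $d$ [18]. Also, our proof uses joint continuity, so it does not recover the semicontinuous form of Sion's theorem.

**Theorem 2.3** (Robust Theorem of the Alternative). *Let $g$ be convex in $x$, and let $c<0$. Suppose that $g(x,\cdot)$ has at most $k$ critical values greater than $c$ for every $x$ in a dense subset of $X$. Then exactly one of the following holds:*

(i) *there exists $x\in X$ such that $g(x,v)<0$ for all $v\in\mathcal V$;*

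(ii) *there exist $v_1,\dots,v_k\in\mathcal V$ and $\theta\in\Delta_k$ such that $\sum_{s=1}^k\theta_sg(x,v_s)\ge0$ for all $x\in X$.*

*Proof.* The two statements exclude each other. If (i) fails, then $\omega\ge0>c$. By (2.4), there are $v_1,\dots,v_k$ for which the system $g(x,v_s)<0$, $s=1,\dots,k$, has no solution in $X$. The theorem of the alternative for finitely many convex functions [10] gives (ii). □

We now localize this result. Let $X\subset\mathbb R^n$ be open and convex, and let $g$ be convex in $x$. Put $\hat g(x):=\max_vg(x,v)$ and $\mathcal V(x):=\{v\mid g(x,v)=\hat g(x)\}$, and define
$$D_kg(x):=\Big\{\sum_{s=1}^k\theta_s\zeta_s\ \Big|\ \theta\in\Delta_k,\ v_s\in\mathcal V(x),\ \zeta_s\in\partial g(\cdot,v_s)(x)\Big\}.$$

**Definition 2.1.** We say that $g$ has *order at most $k$* at $\bar x$ if there are $c<\hat g(\bar x)$ and an open neighbourhood $W$ of $\bar x$ such that $g(x,\cdot)$ has at most $k$ critical values greater than $c$ for every $x$ in a dense subset of $W$.

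Since $\hat g$ is continuous, $g$ then has order at most $k$ at all points near $\bar x$. By Lemma 1.2, quasiconcavity in $v$ on a convex uncertainty set gives order one. For smooth data, it suffices that $g(x,\cdot)$ takes at most $k$ distinct values above $c$ at its Fritz John points, for a dense set of $x$ near $\bar x$.

**Theorem 2.4.** *If $g$ has order at most $k$ at $\bar x$, then $\partial\hat g(\bar x)=D_kg(\bar x)$.*

*Proof.* The inclusion $\supset$ is clear. Let $\xi\in\partial\hat g(\bar x)$ and put $\ell(x):=\hat g(\bar x)+\langle\xi,x-\bar x\rangle$. Take $c$ and $W$ as in Definition 2.1, and let $\eta:=(\hat g(\bar x)-c)/2$. Choose an open ball $X'\subset W$ centred at $\bar x$ on which $\ell>c+\eta$.

For a dense set of $x\in X'$, the function $g(x,\cdot)-\ell(x)$ has at most $k$ critical values greater than $-\eta$. Since $\hat g\ge\ell$, statement (i) of Theorem 2.3 fails for $g-\ell$ on $X'$. So there are $v_s\in\mathcal V$ and $\theta\in\Delta_k$ with
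$$\sum_{s=1}^k\theta_sg(x,v_s)\ge\hat g(\bar x)+\langle\xi,x-\bar x\rangle\quad\text{for all }x\in X'.$$
Taking $x=\bar x$ shows that $v_s\in\mathcal V(\bar x)$ whenever $\theta_s>0$. The other $v_s$ may be replaced by points of $\mathcal V(\bar x)$. The inequality now says that $\xi$ is a subgradient of $\sum_s\theta_sg(\cdot,v_s)$ at $\bar x$, and the sum rule gives $\xi\in D_kg(\bar x)$. □

**Corollary 2.1.** *Let $S\subset\mathbb R^n$ be nonempty and compact. If $\langle x,\cdot\rangle|_S$ has at most $k$ critical values for a dense set of $x\in\mathbb R^n$, then every point of $\operatorname{co}S$ is a convex combination of at most $k$ points of $S$. This holds in particular if $S$ is a compact smooth submanifold without boundary whose Morse height functions have at most $k$ critical points.*

*Proof.* Apply Theorem 2.4 to $g(x,v)=\langle x,v\rangle$ at $\bar x=0$, where $\partial\hat g(0)=\operatorname{co}S$. For the last assertion, use Lemma 1.2(ii) and the fact that almost every height function is a Morse function, by Sard's theorem. □

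**Remark 2.2.** Theorem 2.4 also applies to smooth nonconvex data. Let $g$ be continuous and differentiable in $x$, with $\nabla_xg(\cdot,v)$ Lipschitz near $\bar x$ uniformly in $v$. Suppose that $g$ satisfies the condition of Definition 2.1. For large $\rho$, the function $g+\rho\|x-\bar x\|^2$ is convex in $x$ near $\bar x$, and the added term only translates the critical values. So every point of $\operatorname{co}\{\nabla_xg(\bar x,v)\mid v\in\mathcal V(\bar x)\}$ is a convex combination of at most $k$ of these gradients.

## 3. Sequential optimality conditions I

We return to (RUMP). In this section and the next, we fix $\bar x\in F$ and make the following assumption.

**(A)** At $\bar x$, each $f_i$ has order at most $p_i$ and each $g_j$ has order at most $k_j$.

Let $\mathcal L$ be the set of functions
$$L(x)=\sum_{j=1}^m\sum_{s=1}^{k_j}\lambda_{js}\,g_j(x,v_{js}),\qquad\lambda_{js}\ge0,\ v_{js}\in\mathcal V_j .$$
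Let $\tilde{\mathcal L}$ be the set of functions obtained by adding to a member of $\mathcal L$ a sum
$$\sum_{i=1}^l\sum_{s=1}^{p_i}\mu_{is}\big(f_i(x,u_{is})-\hat f_i(\bar x)\big),\qquad\mu_{is}\ge0,\ u_{is}\in\mathcal U_i .$$
Members of $\mathcal L$ are nonpositive on $F$, and members of $\tilde{\mathcal L}$ are nonpositive on $\tilde F$. We call such a function *worst-case at $x$* if its scenarios belong to the sets $\mathcal V_j(x)$ and $\mathcal U_i(x)$.

The next lemma combines Theorem 2.4 with the usual exterior penalty argument (cf. [1]).

**Lemma 3.1.** *Assume* (A). *Let $(C,\mathcal M)$ be $(F,\mathcal L)$ or $(\tilde F,\tilde{\mathcal L})$, and let $\nu\in\mathbb R^n$. Then the following are equivalent:*

(a) *$\langle\nu,x-\bar x\rangle\ge0$ for all $x\in C$;*

(b) *there exist $x_r\to\bar x$, functions $L_r\in\mathcal M$ which are worst-case at $x_r$, and $\zeta_r\in\partial L_r(x_r)$ such that $\zeta_r\to-\nu$ and every term of the sum $L_r(x_r)$ tends to $0$;*

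(c) *there exist $L_r\in\mathcal M$, $\gamma_r\ge0$ and $\zeta_r\in\partial_{\gamma_r}L_r(\bar x)$ such that $\zeta_r\to-\nu$, $\gamma_r\to0$ and $L_r(\bar x)\to0$.*

*Proof.* (a) ⇒ (b). Write $C=\{x\mid h_a(x)\le0\text{ for all }a\}$. Here the $h_a$ are the functions $\hat g_j$, together with the functions $\hat f_i-\hat f_i(\bar x)$ if $C=\tilde F$. Put $h_a^+:=\max\{h_a,0\}$, and let $x_r$ minimize
$$\Phi_r(x):=\langle\nu,x-\bar x\rangle+\tfrac12\|x-\bar x\|^2+\tfrac r2\sum_ah_a^+(x)^2 .$$
From $\Phi_r(x_r)\le\Phi_r(\bar x)=0$ we get $\|x_r-\bar x\|\le2\|\nu\|$ and $r\sum_ah_a^+(x_r)^2\le\|\nu\|^2$. So each cluster point $x$ of $(x_r)$ lies in $C$ and satisfies $\langle\nu,x-\bar x\rangle+\frac12\|x-\bar x\|^2\le0$. By (a), $x_r\to\bar x$. Using $\Phi_r(x_r)\le0$ again, we obtain $r\,h_a^+(x_r)^2\to0$.

Put $\tau_a^r:=r\,h_a^+(x_r)$, so that $\tau^r_ah_a(x_r)\to0$. Since $0\in\partial\Phi_r(x_r)$, there are $w_a^r\in\partial h_a(x_r)$ with
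$$\zeta_r:=\sum_a\tau_a^rw_a^r=-\nu-(x_r-\bar x)\to-\nu .$$
For large $r$, the order bounds in (A) hold at $x_r$. Theorem 2.4 then writes each $w_a^r$ as a convex combination of $k_j$ (or $p_i$) subgradients belonging to worst-case scenarios at $x_r$. Multiplying the weights by $\tau_a^r$ gives the required $L_r$.

(b) ⇒ (c). Put $\gamma_r:=L_r(\bar x)-L_r(x_r)-\langle\zeta_r,\bar x-x_r\rangle\ge0$. Then $\zeta_r\in\partial_{\gamma_r}L_r(\bar x)$. The numbers $\gamma_r$ and $-L_r(\bar x)$ are nonnegative, and their sum tends to $0$.

(c) ⇒ (a). For $x\in C$ we have $0\ge L_r(x)\ge L_r(\bar x)+\langle\zeta_r,x-\bar x\rangle-\gamma_r$. Let $r\to\infty$. □

By [21, Theorems 23.8 and 27.4] and Theorem 2.4, for any $\mu_i\ge0$,
$$\bar x\text{ minimizes }\sum_i\mu_i\hat f_i\text{ on }C\iff\text{(a) holds for some }\nu\in\sum_i\mu_iD_{p_i}f_i(\bar x).\tag{3.1}$$

**Theorem 3.1.** *Under assumption* (A), *the following are equivalent:*

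(i) *$\bar x$ is a robust efficient solution of* (RUMP);

(ii) *there exist $\nu_i\in D_{p_i}f_i(\bar x)$, $L_r\in\tilde{\mathcal L}$, $\gamma_r\ge0$ and $\zeta_r\in\partial_{\gamma_r}L_r(\bar x)$ such that*
$$0=\sum_{i=1}^l\nu_i+\lim_{r\to\infty}\zeta_r,\qquad\lim_{r\to\infty}\gamma_r=0,\qquad\lim_{r\to\infty}L_r(\bar x)=0 .$$

*Proof.* Combine Proposition 1.2, (3.1) with $C=\tilde F$ and all $\mu_i=1$, and the equivalence of (a) and (c) in Lemma 3.1. □

**Theorem 3.2.** *Under assumption* (A), *the following are equivalent:*

(i) *$\bar x$ is a weakly (resp. properly) robust efficient solution of* (RUMP);

(ii) *there exist $\mu_i\ge0$, not all zero (resp. $\mu_i>0$), $\nu_i\in D_{p_i}f_i(\bar x)$, $\lambda^r_{js}\ge0$, $v^r_{js}\in\mathcal V_j$, $\gamma_r\ge0$ and*
$$\zeta_r\in\partial_{\gamma_r}\Big(\sum_{j=1}^m\sum_{s=1}^{k_j}\lambda^r_{js}\,g_j(\cdot,v^r_{js})\Big)(\bar x)$$
*such that*
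$$0=\sum_{i=1}^l\mu_i\nu_i+\lim_{r\to\infty}\zeta_r,\qquad\lim_{r\to\infty}\gamma_r=0,\qquad\lim_{r\to\infty}\sum_{j=1}^m\sum_{s=1}^{k_j}\lambda^r_{js}\,g_j(\bar x,v^r_{js})=0 .$$

*Proof.* Argue as in Theorem 3.1, with $C=F$ and the weights from Proposition 1.2. □

**Remark 3.1.** For data which are concave in the uncertain parameters on convex uncertainty sets, (A) holds with $p_i=k_j=1$. Theorem 3.2 then gives the multiplier rules of [20, Theorems 2.3 and 2.4]. Thus the only consequence of concavity needed for these rules is that a concave function has one critical value.

The next example shows that passing to a limit does not allow fewer multipliers.

**Example 3.1.** Let $k_1,\dots,k_m$ be arbitrary, and let $x=(x_1,\dots,x_m)$, where $x_j$ is a symmetric $k_j\times k_j$ matrix. Let $\mathcal V_j$ be the unit sphere of $\mathbb R^{k_j}$ and $g_j(x,v)=v^Tx_jv$. Let every objective equal $-\sum_j\operatorname{tr}x_j$. Then $g_j$ has order at most $k_j$, and $\bar x=0$ is properly robust efficient.

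All the functions are linear in $x$. So the conditions of Theorem 3.2(ii), with any fixed numbers of scenarios, require
$$\sum_s\lambda^r_{js}\,v^r_{js}(v^r_{js})^T\to\Big(\sum_i\mu_i\Big)I_{k_j},\qquad j=1,\dots,m.$$
The limit has rank $k_j$. Hence the $j$th constraint needs $k_j$ multipliers, for every $j$.

Limits can be dropped under a constraint qualification. Adapting [17, 20], we say that the *closed cone constraint qualification* holds if $\bigcup_{L\in\mathcal L}\operatorname{epi}L^*$ is closed.

**Theorem 3.3.** *Assume* (A). *Suppose that the closed cone constraint qualification holds, or that $\hat g_j(x_0)<0$ for some $x_0$ and all $j$. Then the following are equivalent:*

(i) *$\bar x$ is a weakly (resp. properly) robust efficient solution of* (RUMP);

(ii) *there exist $\mu_i\ge0$, not all zero (resp. $\mu_i>0$), $\lambda_{js}\ge0$ and $v_{js}\in\mathcal V_j$ such that*
$$0\in\sum_{i=1}^l\mu_iD_{p_i}f_i(\bar x)+\sum_{j=1}^m\sum_{s=1}^{k_j}\lambda_{js}\,\partial g_j(\cdot,v_{js})(\bar x),\qquad\lambda_{js}\,g_j(\bar x,v_{js})=0\ \text{ for all }j,s.$$

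*Proof.* Statement (ii) gives Theorem 3.2(ii) with constant sequences, so it implies (i).

Suppose that (i) holds. Take the data of Theorem 3.2(ii), put $\nu:=\sum_i\mu_i\nu_i$, and let $L_r\in\mathcal L$ be the corresponding functions. The points
$$\big(\zeta_r,\ \langle\zeta_r,\bar x\rangle-L_r(\bar x)+\gamma_r\big)\in\operatorname{epi}L_r^*$$
converge to $(-\nu,-\langle\nu,\bar x\rangle)$. If the cone is closed, some $L\in\mathcal L$ therefore satisfies $L(x)\ge-\langle\nu,x-\bar x\rangle$ for all $x$. Every term of $L(\bar x)$ is nonpositive, so all these terms vanish and $-\nu\in\partial L(\bar x)$. The sum rule gives (ii).

Under the Slater condition, apply the usual Kuhn–Tucker theorem to $\sum_i\mu_i\hat f_i$ and the constraints $\hat g_j\le0$, and then use Theorem 2.4. □

## 4. Sequential optimality conditions II

We now give conditions with exact subgradients at nearby points. The scenarios can be taken to be worst cases at those points, and complementarity holds in the limit for each multiplier separately.

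**Theorem 4.1.** *Under assumption* (A), *the following are equivalent:*

(i) *$\bar x$ is a robust efficient solution of* (RUMP);

(ii) *there exist $\nu_i\in D_{p_i}f_i(\bar x)$, $x_r\to\bar x$, functions $L_r\in\tilde{\mathcal L}$ which are worst-case at $x_r$, and $\zeta_r\in\partial L_r(x_r)$ such that every term of $L_r(x_r)$ tends to $0$ and*
$$0=\sum_{i=1}^l\nu_i+\lim_{r\to\infty}\zeta_r .$$

*Proof.* Combine Proposition 1.2, (3.1) with $C=\tilde F$ and all $\mu_i=1$, and the equivalence of (a) and (b) in Lemma 3.1. □

**Theorem 4.2.** *Under assumption* (A), *the following are equivalent:*

(i) *$\bar x$ is a weakly (resp. properly) robust efficient solution of* (RUMP);

(ii) *there exist $\mu_i\ge0$, not all zero (resp. $\mu_i>0$), $\nu_i\in D_{p_i}f_i(\bar x)$, $x_r\to\bar x$, $\lambda^r_{js}\ge0$, $v^r_{js}\in\mathcal V_j(x_r)$ and $\zeta^r_{js}\in\partial g_j(\cdot,v^r_{js})(x_r)$ such that*
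$$0=\sum_{i=1}^l\mu_i\nu_i+\lim_{r\to\infty}\sum_{j=1}^m\sum_{s=1}^{k_j}\lambda^r_{js}\zeta^r_{js},\qquad\lim_{r\to\infty}\lambda^r_{js}\,g_j(x_r,v^r_{js})=0\ \text{ for all }j,s.$$

*Proof.* Argue as in Theorem 4.1, with $C=F$ and the weights from Proposition 1.2, and apply the sum rule to $\partial L_r(x_r)$. □

In the final example the constraint has no Slater point and there is a continuum of worst-case scenarios. Exactly two multipliers are needed, whatever the dimension.

**Example 4.1.** Let $q\ge2$ and $x=(y,z)\in\mathbb R^q\times\mathbb R$. Let $\mathcal V_1$ be the unit sphere of $\mathbb R^q$, and consider
$$\text{(RUMP)}\qquad\min\ (z+y_1,\ z-y_1)\quad\text{s.t.}\quad g_1(x,v):=\langle y,v\rangle+z^2\le0\ \text{ for all }v\in\mathcal V_1 .$$
Then $F=\{0\}$, so $\bar x=0$ is properly robust efficient, and $\mathcal V_1(\bar x)=\mathcal V_1$. The critical values of $g_1(x,\cdot)$ are among $z^2\pm\|y\|$. Hence (A) holds with $p_1=p_2=1$ and $k_1=2$.

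Write $x_r=(y^r,z_r)$ and $e_1=(1,0,\dots,0)\in\mathbb R^q$. The first equation in Theorem 4.2(ii) becomes
$$\sum_s\lambda_s^rv_s^r\to(\mu_2-\mu_1)e_1,\qquad2z_r\sum_s\lambda^r_s\to-(\mu_1+\mu_2)<0 .$$
Since $z_r\to0$, we must have $\sum_s\lambda_s^r\to\infty$. So ordinary Kuhn–Tucker multipliers do not exist. One scenario is not enough either, because $\|\lambda_1^rv_1^r\|=\lambda_1^r$ would have to remain bounded.

With two scenarios, all conditions of Theorem 4.2(ii) are satisfied by
$$\mu_1=\mu_2=\tfrac12,\qquad x_r=\Big(0,-\frac1{2r}\Big),\qquad v_1^r=-v_2^r=e_1,\qquad\lambda_1^r=\lambda_2^r=\frac r2 .$$
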